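# Sharpness of the Jump Estimate for Total Generalized Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredies, Kunisch, and Pock bounded the total generalized variation of a piecewise polynomial function by a weighted sum of the jumps of the function and its derivatives. The cases of equality are studied here for every order $k\ge2$ and for finite Lipschitz partitions, in dimension $d\ge2$, whose interfaces stay away from the boundary of the domain. If two of the polynomials differ by a polynomial of degree at least two, the estimate is strict for all weights. If all differences are affine, it is attained for an open set of weights whenever the gradient jumps across a closed $W^{2,p}$ hypersurface (for all $p<\infty$) of bounded anisotropic mean curvature. This condition is also necessary if $d\le7$, and in every dimension if adjacent pieces have different gradients. For $k=2$ and polyhedral partitions with a nonzero gradient jump, the gap has exact order $\alpha_0^2/\alpha_1$ as $\alpha_0/\alpha_1\to0$.

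**Key words.** total generalized variation, piecewise polynomials, calibrations, anisotropic mean curvature, junctions

**AMS subject classifications.** 49Q20, 49N60, 68U10

## 1. Introduction

Variational methods in imaging recover a function on a domain $\Omega\subset\mathbb R^d$ by solving

$$\min_u\ \mathcal F(u)+\mathcal R(u),\tag{1.1}$$

with a fidelity term $\mathcal F$ and a regularizer $\mathcal R$. To understand such a model, one evaluates $\mathcal R$ on the images it is meant to favor. The total variation [ROF] of a piecewise constant function is the integral of its jump heights. For the total generalized variation of [BKP],

$$\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\operatorname{div}^kv\,dx\ \Big|\ v\in\mathcal C_c^k(\Omega,\mathrm{Sym}^k(\mathbb R^d)),\ \|\operatorname{div}^lv\|_\infty\le\alpha_l,\ 0\le l<k\Big\},\tag{1.2}$$

the corresponding images are piecewise polynomials of degree less than $k$. For these, [BKP, Proposition 3.6] gives

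$$\mathrm{TGV}^k_\alpha(u)\le S_\alpha(u):=\sum_{j=0}^{k-1}\alpha_{k-1-j}\int_\Gamma\big|[\nabla^ju]\odot\nu\big|\,d\mathcal H^{d-1}.\tag{1.3}$$

Here $\Gamma$ is the interface, $\nu$ its normal, $[\,\cdot\,]$ the jump, and $\odot$ the symmetrized tensor product. Equality is proved there in two situations, both with $k=2$: for characteristic functions of $\mathcal C^{1,1}$ sets $\Omega'\subset\subset\Omega$ (Proposition 3.11), and for two affine pieces on an interval (Example 3.12).

The present paper asks when (1.3) is an identity. We take $d\ge2$ and a finite Lipschitz partition whose interface does not reach $\partial\Omega$. Let $m$ be the largest degree of a difference of two of the polynomials. Theorem 2.3 states the following.

- If $m\ge2$, then (1.3) is strict for every $\alpha$, however smooth the interface is.
- If $m=1$, equality holds for an open set of weights when $\nabla u$ jumps across a closed hypersurface of bounded anisotropic mean curvature, in the sense of Definition 2.1.
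- Conversely, if $m=1$, equality for a single weight forces this geometry, provided that $d\le7$ or that adjacent pieces have different gradients.

In the plane, the condition says that $\nabla u$ jumps along disjoint closed $\mathcal C^{1,1}$ curves. Corners, triple junctions, and crossings are all excluded. For $k=2$, $m=1$, and polyhedral pieces, Proposition 4.3 determines the order of the resulting gap.

The case $m=0$ is known. The minimum representation of [BV, BH1] shows that (1.3) is then always an identity, a fact which motivates the discretization in [BBHSV]. Beyond this case, exact values are mostly known on intervals; see [PB, PS, IW]. In [PV] it is observed that evaluating $\mathrm{TGV}^2_\alpha$ amounts to an $L^1$ fitting problem for $\nabla u$ with a total deformation penalty, and the regime of large $\alpha_0/\alpha_1$ is resolved. The closest analogue of our question is exact recovery in the scalar $L^1$-TV model, where smooth sets are recovered and corners are rounded [CE, DAG]. That theory rests on the coarea formula, which is unavailable for tensor fields. The results of [V, CL] concern the location of the jumps of minimizers of (1.1), rather than the value of the functional. We know of no earlier characterization of equality in (1.3) for $d\ge2$ and $m\ge1$.

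Several of our tools have a history. Difference quotients of the dual variable are standard in plasticity [FS]. The rigidity of fields whose symmetrized derivative has a fixed direction is known in the space BD [DR], and we use an elementary tensor version. Quadratic null Lagrangians and the inner product of [B] are classical. The main step is to combine these so that the contributions of all junctions have the same sign but sum to zero.

The paper is organized as follows. Section 2 fixes the setting, states the theorem, and lists the results we quote. Section 3 derives necessary conditions for equality and settles $m\ge2$. Section 4 treats piecewise affine functions. Section 5 concludes, and Appendix A proves an algebraic inequality for symmetric tensors.

## 2. Piecewise polynomial functions and their jumps

We use the Euclidean scalar product of tensors, and $\mathcal E$ denotes the symmetrized derivative. For $\xi\in\mathrm{Sym}^j(\mathbb R^d)$ and $e\in\mathbb R^d$, let $\xi e$ be the contraction. Then

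$$|\xi\odot e|^2=\frac{|\xi|^2|e|^2+j|\xi e|^2}{j+1}.\tag{2.1}$$

If $\xi$ is identified with the polynomial $\xi(z,\dots,z)$, then $\xi\odot e$ is its product with $e\cdot z$.

Throughout, $d\ge2$, $k\ge2$, and $\Omega$ is a bounded Lipschitz domain. The *pieces* $\Omega_0,\dots,\Omega_n$ are disjoint Lipschitz domains which cover $\Omega$ up to a null set, and $\Omega_1,\dots,\Omega_n\subset\subset\Omega$. We consider

$$u=\sum_{i=0}^n\chi_{\Omega_i}q_i,\qquad \deg q_i<k.$$

Subtracting $q_0$ changes neither side of (1.3). We therefore assume $q_0=0$, extend $u$ by zero, and let $m$ be the largest degree of the $q_i$. The symbol $\nabla^ju$ always denotes the piecewise derivative. Two pieces are *adjacent* if their boundaries share a set of positive $\mathcal H^{d-1}$ measure. We write $Z_r$ for the open $r$-neighborhood of a set $Z$. Unless stated otherwise, constants $c,C>0$ depend on $u$, the partition, and $k$, but not on $\alpha$.

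Let $\Gamma=\bigcup_{i\ge1}\partial\Omega_i$, and let $\mathcal H$ be the restriction of $\mathcal H^{d-1}$ to $\Gamma$. Since $\Gamma$ is a finite union of compact Lipschitz hypersurfaces,

$$cr^{d-1}\le\mathcal H(B_r(x))\le Cr^{d-1}\qquad(x\in\Gamma,\ r\le1).\tag{2.2}$$

Let $T$ be the compact set of points which lie in the closures of at least three pieces. Each piece has density $1/2$ at almost every point of its boundary, so $\mathcal H(T)=0$. Near a point of $\Gamma\setminus T$, the interface is a Lipschitz graph separating two pieces. Jumps are taken in the direction of $\nu$. Put

$$G_j=[\nabla^ju]\odot\nu,\qquad\mu_j=|G_j|\mathcal H,\qquad P_j=G_j/|G_j|,\qquad\Gamma_j=\operatorname{supp}\mu_j .$$

These do not depend on the orientation, and

$$\mathcal E(\nabla^ju)=\nabla^{j+1}u\,dx+P_j\mu_j.\tag{2.3}$$

It is convenient to write $\beta_j=\alpha_{k-1-j}$ and $\Lambda_j=\beta_{j-1}/\beta_j$. For a *test field* $v$, that is, a field admissible in (1.2), set $v_j=(-1)^{j+1}\operatorname{div}^{k-1-j}v$ and extend it by zero. Then $|v_j|\le\beta_j$ and $\operatorname{div}v_j=-v_{j-1}$. Repeated integration by parts with (2.3) gives

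$$\delta(v):=S_\alpha(u)-\int_\Omega u\operatorname{div}^kv\,dx=\sum_{j=0}^{k-1}\int(\beta_j-v_j\cdot P_j)\,d\mu_j.\tag{2.4}$$

All integrands are nonnegative, and the gap in (1.3) is $\delta_\alpha:=\inf_v\delta(v)$.

For $0\ne A\in\mathrm{Sym}^m(\mathbb R^d)$, the norm $N(e)=|A\odot e|$ is induced by a scalar product. It defines the perimeter $\mathrm{Per}_A(F;U)=\int_{U\cap\partial^*F}N(\nu)\,d\mathcal H^{d-1}$. On an oriented hypersurface $\Sigma$ which is locally of class $W^{2,p}$ for all $p<\infty$, put $\zeta=\nabla N(\nu)$ and $H_A=\operatorname{div}_\Sigma\zeta$. If $\Sigma$ is a graph $x_d=f(x')$ with upward normal and $\zeta$ is regarded as a function of $x'$, then $H_A=\operatorname{div}\zeta$. The first variation formula reads

$$\int_\Sigma\big(N(\nu)\operatorname{div}X-\nu\cdot(DX)\zeta\big)\,d\mathcal H^{d-1}=\int_\Sigma H_A\,X\cdot\nu\,d\mathcal H^{d-1}\tag{2.5}$$

for smooth fields $X$ whose support meets $\Sigma$ in a compact set.

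**Definition 2.1.** *Let $m=1$. We call $\Gamma_1$* regular *if it is a compact embedded hypersurface without boundary, not necessarily connected, which is locally a $W^{2,p}$ graph for every $p<\infty$, and if $H_a$ is bounded. Here $a=[\nabla u]$ is the locally constant jump of the gradient.*

*Remark 2.2.* By (2.1), $H_a$ is bounded exactly when the surface, compressed by the factor $1/\sqrt2$ in the direction $a$, has bounded mean curvature. For $d=2$, regularity is therefore the same as $\mathcal C^{1,1}$. For $d\ge3$ it is weaker. For instance, the graph of $x_1x_2\log|x'|$ has bounded mean curvature near $0$ but unbounded second derivatives.

**Theorem 2.3.** *In the setting above, the following statements hold.*

1. *If $m\ge2$, then $\mathrm{TGV}^k_\alpha(u)<S_\alpha(u)$ for every $\alpha$.*
2. *If $m=1$ and $\Gamma_1$ is regular, there are $\Lambda_*,C_*>0$ such that $\mathrm{TGV}^k_\alpha(u)=S_\alpha(u)$ whenever*
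$$\alpha_{k-1}\ge\Lambda_*\alpha_{k-2}\qquad\text{and}\qquad\alpha_l\ge C_*\alpha_{k-2}\quad(0\le l\le k-3).$$
3. *Let $m=1$, and suppose that $d\le7$ or that adjacent pieces have different gradients. If $\mathrm{TGV}^k_\alpha(u)=S_\alpha(u)$ for some $\alpha$, then $\Gamma_1$ is regular.*

The three statements are proved in Propositions 3.5, 4.2, and 4.1, respectively. We use the following known results.

**(K1)** [BH1, Theorem 3.5], [BH2, Proposition 5.15]. One has

$$\mathrm{TGV}^k_\alpha(u)=\min\sum_{l=1}^k\beta_{l-1}\|\mathcal Ew_{l-1}-w_l\|_{\mathcal M},$$

where $w_0=u$, $w_k=0$, and the other $w_l$ are integrable $\mathrm{Sym}^l(\mathbb R^d)$-valued fields for which $\mathcal Ew_l$ is a finite measure. For $k\ge3$, the kernel $\mathcal P$ of $\mathcal E^{k-2}$ on $\mathrm{Sym}^2(\mathbb R^d)$-valued fields is a finite-dimensional space of polynomials, and

$$\operatorname{dist}_{L^1(\Omega)}(w_2,\mathcal P)\le C_*\sum_{l=3}^k\|\mathcal Ew_{l-1}-w_l\|_{\mathcal M}.$$

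**(K2)** [M, Theorems 21.8 and 28.1]. Call $F$ *almost minimal* in an open set $U$ if, for some constant $\Lambda$,

$$\mathrm{Per}_A(F;U)\le\mathrm{Per}_A(F';U)+\Lambda|F\triangle F'|\qquad\text{whenever }F\triangle F'\subset\subset U.$$

Then $U\cap\operatorname{supp}|D\chi_F|$ is a $\mathcal C^1$ hypersurface outside a relatively closed set of Hausdorff dimension at most $d-8$. This set is empty if $d\le7$. The cited Euclidean statement applies after a linear change of variables.

**(K3)** If an almost minimal set is locally the epigraph of a Lipschitz function $f$, then $f\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and $|H_A|\le\Lambda$. Indeed, varying $f$ shows that $|\operatorname{div}\nabla N(-\nabla f,1)|\le\Lambda$ weakly, and this equation is uniformly elliptic. Difference quotients and [GT, Theorem 8.24] give $f\in W^{2,2}_{\rm loc}\cap\mathcal C^{1,\gamma}_{\rm loc}$ for some $\gamma>0$. Then [GT, Lemma 9.16] applies.

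## 3. Necessary conditions for equality

### 3.1. A difference quotient estimate

An almost optimal test field is close to $\beta_jP_j$ on the interface. Its bounded divergence then limits the oscillation of $P_j$.

**Lemma 3.1.** *Let $1\le j\le m$, let $Z\subset\Gamma$ be compact, and let $0<2\varepsilon\le r\le1$. Put*

$$\omega_j=\big((1+\Lambda_j)\varepsilon+(\varepsilon/r)^{3/2}\big)\,\mathcal H(Z_{6r}).$$

*For each test field $v$, the field $V=v_j/\beta_j$ satisfies*

$$\sup_{|h|\le2\varepsilon}\int_{Z_{2r}}|V(y+h)-P_j(y)|^2\,d\mu_j(y)\le C\Big(\frac{\delta(v)}{\beta_j}+\omega_j\Big).\tag{3.1}$$

*Moreover,*

$$\varepsilon^{1-d}\int_{Z_r}\int_{B_\varepsilon(y)}|P_j(y)-P_j(y')|^2\,d\mu_j(y')\,d\mu_j(y)\le C\Big(\frac{\delta_\alpha}{\beta_j}+\omega_j\Big).\tag{3.2}$$

*Proof.* We drop the index $j$. Write $W=\nabla^ju$, $W'=\nabla^{j+1}u$, $M=\mathcal H(Z_{6r})$, and $\Delta_hg=g(\cdot+h)-g$. Let $R(s)$ be the left-hand side of (3.1) with $Z_s$ in place of $Z_{2r}$.

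Fix $s\in\{2r,4r\}$ and $|h|\le2\varepsilon$. Take a cutoff $0\le\varphi\le1$ which equals $1$ on $Z_s$, vanishes outside $Z_{s+r}$, and satisfies $|\nabla\varphi|\le1/r$. Applying $\Delta_h$ to (2.3) and testing with $\varphi\Delta_hV$ gives

$$\begin{aligned}&\int\varphi(y)\big(V(y)-V(y+h)\big)\cdot P\,d\mu+\int\varphi(y-h)\big(V(y)-V(y-h)\big)\cdot P\,d\mu\\&\quad=-\int\Big(\varphi\,\Delta_hV\cdot\Delta_hW'+\varphi\,\Delta_h(\operatorname{div}V)\cdot\Delta_hW+\Delta_hV\cdot(\Delta_hW\odot\nabla\varphi)\Big)dx.\end{aligned}$$

For $|\xi|\le1$ we have $1-\xi\cdot P\ge\frac12|\xi-P|^2$. By (2.4), the left-hand side is therefore at least

$$\frac12\int_{Z_s}|V(y+h)-P(y)|^2\,d\mu-\frac{2\delta(v)}\beta.$$

On the right-hand side we use the standard bound

$$\int\psi\,|\Delta_hg|\,dx\le|h|\int_0^1\!\!\int\psi(y-th)\,d|Dg|(y)\,dt\qquad(\psi\ge0,\ g\in BV).$$

Here $|DW'|\le C(dx+\mathcal H)$, and $|DW|\le C(dx+\mu)$ by (2.1). Also, (2.2) and a covering argument give $|Z_{6r}|\le CrM$. Since $|\operatorname{div}V|\le\Lambda$, the first two terms are bounded by $C(1+\Lambda)\varepsilon M$. In the third, the Lebesgue part of $|DW|$ contributes at most $C\varepsilon M$. For its interface part, we use

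$$|\Delta_hV(y-th)|\le|V(y+(1-t)h)-P(y)|+|V(y-th)-P(y)|$$

and the Cauchy–Schwarz inequality. With $X=\delta(v)/\beta+(1+\Lambda)\varepsilon M$, we obtain

$$R(s)\le CX+C\frac\varepsilon r\big(M\,R(s+2r)\big)^{1/2}.$$

As $R(6r)\le CM$, it follows first that $R(4r)\le C(X+M\varepsilon/r)$, and then that $R(2r)\le C(X+M(\varepsilon/r)^{3/2})$. This is (3.1).

For $|y-y'|<\varepsilon$, comparison with the values of $V$ on $B_\varepsilon(y)$ yields

$$|P(y)-P(y')|^2\le C\varepsilon^{-d}\int_{B_{2\varepsilon}(0)}\big(|V(y+h)-P(y)|^2+|V(y'+h)-P(y')|^2\big)\,dh.$$

Integrating, using (2.2) and (3.1), and taking the infimum over $v$ proves (3.2). ∎

The following consequence will be used twice. If $Z\subset T$, then $\mathcal H(Z_{6r})\to0$ as $r\to0$. Hence, for fixed $\alpha$,

$$\lim_{r\to0}\ \lim_{\varepsilon\to0}\ \omega_j/\varepsilon=0.\tag{3.3}$$

### 3.2. Junctions

Assume $m\ge1$. The field $W=\nabla^mu$ is piecewise constant and compactly supported. Its jump $A=[W]$ takes finitely many nonzero values almost everywhere on $\Gamma_m$, so $\mu_m$ is comparable to $\mathcal H$ there. In this subsection, a prime on $A$, $\nu$, or $P_m$ indicates evaluation at $y'$ instead of $y$.

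**Lemma 3.2.** *Let $Z,r,\varepsilon$ be as in Lemma 3.1. Suppose that $A$ and $A'$ are parallel for almost all $y,y'\in\Gamma_m$ with $y\notin Z_r$ and $|y-y'|<\varepsilon$. Then*

$$\varepsilon^{1-d}\int_{\Gamma_m\cap Z_r}\int_{\Gamma_m\cap B_{\varepsilon/2}(y)}|\nu\wedge\nu'|^2\,d\mathcal H(y')\,d\mathcal H(y)\le C\Big(\frac{\delta_\alpha}{\beta_m}+\omega_m\Big).\tag{3.4}$$

*Proof.* Consider

$$J=(A\odot\nu')\cdot(A'\odot\nu)-(A\odot\nu)\cdot(A'\odot\nu')=\sum_{i,l}(\nu_i\nu'_l-\nu_l\nu'_i)\,(A\odot e_l)\cdot(A'\odot e_i).$$

Choose $K\in\mathcal C_c^\infty(B_\varepsilon(0))$ with $0\le K\le1$ and $K=1$ on $B_{\varepsilon/2}(0)$. Since $D_iW=A\nu_i\mathcal H$, we may integrate by parts in both $y$ and $y'$. The identity $\partial_i\partial_lK=\partial_l\partial_iK$ then gives

$$\iint J\,K(y-y')\,d\mathcal H\,d\mathcal H=0.$$

As $J=0$ for parallel $A,A'$, the integral over $y\in Z_r$ alone also vanishes. By Lemma A.1,

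$$|\nu\wedge\nu'|^2\le C_1|P_m-P_m'|^2-C_2J.$$

Multiply by $K(y-y')$, integrate over $y\in\Gamma_m\cap Z_r$ and $y'\in\Gamma_m$, and apply (3.2). ∎

We also need a comparison principle. Let $A\ne0$ be constant, and let $F$ be a set such that, in an open set $U$, the measure $A\odot D\chi_F$ is the restriction of $G_m\mathcal H$ to a Borel set. For $F\triangle F'\subset\subset U$ and each test field,

$$\beta_m\big(\mathrm{Per}_A(F';U)-\mathrm{Per}_A(F;U)\big)\ge\int v_{m-1}\cdot A\,(\chi_{F'}-\chi_F)\,dx-\delta(v).\tag{3.5}$$

Indeed, $\int_Uv_m\cdot(A\odot D\chi_{F'})$ is at most $\beta_m\mathrm{Per}_A(F';U)$. By (2.4), the same integral for $F$ is at least $\beta_m\mathrm{Per}_A(F;U)-\delta(v)$. Their difference is the integral in (3.5). In particular, if $\delta_\alpha=0$, then $F$ is almost minimal with constant $\Lambda_m|A|$.

**Proposition 3.3.** *Let $m\ge1$ and $\delta_\alpha=0$. There is a compact set $Z\subset\Gamma_m$ with $\mathcal H^{d-2}(Z)=0$ such that $\Gamma_m\setminus Z$ is a nonempty hypersurface, locally of class $W^{2,p}$ for all $p<\infty$. On each of its connected components, the two one-sided values of $W$ are constant and $|H_A|\le\Lambda_m|A|$.*

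*Proof.* Let $T'\subset T$ be the compact set of points which lie in the closures of three pieces with distinct values of $W$. We first show that, for $x\in T'$, all unit vectors $e$, and all $\rho\le\rho_0$,

$$\int_{\Gamma_m\cap B_\rho(x)}|\nu\wedge e|\,d\mathcal H\ge c\rho^{d-1}.\tag{3.6}$$

Each of the three pieces contains a truncated cone of fixed size with vertex $x$. Within $B_\rho(x)$, each cone contains a ball of radius $c\rho$ at distance at least $c\rho$ from $x+e^\perp$. Two of these balls lie on the same side of this hyperplane. Shrink one of them toward $x$ until their centers have the same height, and then reduce the radii to a common value.

We obtain two balls of radius comparable to $\rho$ which differ by a translation $\tau\perp e$, with $|\tau|\le2\rho$, and on which $W$ takes different values. Hence $|\tau\cdot DW|(B_\rho(x))\ge c\rho^d$. Since $|\tau\cdot\nu|\le|\tau||\nu\wedge e|$, this proves (3.6).

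Taking $e=\nu'$ and using (2.2) and the Cauchy–Schwarz inequality, we find

$$\iint_{(\Gamma_m\cap B_\rho(x))^2}|\nu\wedge\nu'|^2\,d\mathcal H\,d\mathcal H\ge c\rho^{2d-2}.$$

Fix $r$. By compactness, for small $\varepsilon$ the field $W$ takes at most two values on each ball $B_\varepsilon(y)$ with $y\in\Gamma\setminus T'_r$. Thus Lemma 3.2 applies to $T'$. Let $n(\varepsilon)$ be the largest cardinality of an $\varepsilon/2$-separated subset of $T'$. Summing the last inequality, with $\rho=\varepsilon/4$, over such a subset gives

$$n(\varepsilon)\,\varepsilon^{d-1}\le C\omega_m.$$

By (3.3), $n(\varepsilon)\varepsilon^{d-2}\to0$. Therefore $\mathcal H^{d-2}(T')=0$.

Near a point of $\Gamma_m\setminus T'$, the field $W$ takes two values $W^\pm$. By (3.5), the set $\{W=W^+\}$ is almost minimal there, with $A=W^+-W^-$. Let $Z$ be the union of $T'$ and the singular sets given by (K2). The assertions follow from (K2), (K3), and $\mu_m\neq0$. ∎

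*Remark 3.4.* Cover $Z$ by finitely many balls with $\sum r_i^{d-2}$ small. By (2.2), this yields smooth cutoffs $0\le\varphi_n\le1$ which vanish near $Z$, tend to $1$ off $Z$, and satisfy

$$\int|\nabla\varphi_n|\,d\mathcal H+\int|\nabla\varphi_n|\,dx\to0.$$

For $d=2$, the set $Z$ is empty. Consequently, (2.5) holds on each component of $\Gamma_m\setminus Z$ for every smooth field $X$.

### 3.3. Polynomials of degree at least two

When $m\ge2$, the field $v_{m-1}$ has bounded divergence. This turns the curvature bound into an equation, and that equation has no closed solution.

**Proposition 3.5.** *If $m\ge2$, then $\delta_\alpha>0$ for every $\alpha$.*

*Proof.* Suppose that $\delta_\alpha=0$. In this proof, constants may depend on $\alpha$. Let $\Sigma$ be a component of $\Gamma_m\setminus Z$, oriented so that the jump $A$ is constant. On $\Sigma\setminus T$ we have

$$Y(y):=[\nabla^{m-1}u](y)=Ay+b(y),$$

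where $b$ is locally constant and takes finitely many values.

*Step 1: $b$ is constant.* Assume the contrary. Since $\Sigma$ is connected and $\Sigma\setminus T$ is dense in it, some part of $\Sigma$ is a graph of slope at most $1$ over a ball $B'\subset\mathbb R^{d-1}$ on which $b$ is not constant. There are then two small balls of equal radius in $B'$, with $b=b_1$ over the first and $b\ne b_1$ over the second.

The proportion of $B'_\varepsilon(x')$ over which $b=b_1$ is continuous in $x'$. For small $\varepsilon$, it thus equals $1/2$ somewhere on each of a family of parallel segments joining the two balls. In this way we find at least $c\varepsilon^{2-d}$ points $x\in\Sigma$ for which the proportion is $1/2$ and the balls $B_{2\varepsilon}(x)$ are disjoint. Each of these balls meets $T$.

Apply (3.2) and (3.3) to $T$, with $j=m-1$ and with $4\varepsilon$ in place of $\varepsilon$. It follows that one of the points, called $x_\varepsilon$, can be chosen so that

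$$\varepsilon^{2-2d}\iint_{B_{2\varepsilon}(x_\varepsilon)^2}|P_{m-1}(y)-P_{m-1}(y')|^2\,d\mu_{m-1}\,d\mu_{m-1}\to0.\tag{3.7}$$

Rescale $B_{2\varepsilon}(x_\varepsilon)$ to $B_2(0)$ and pass to a subsequence. Then $x_\varepsilon\to x_0\in\Sigma$, and the rescaled copies of $\Sigma$ converge to a hyperplane $\nu_0^\perp$. By the Arzelà–Ascoli theorem, each rescaled piece either disappears or converges to a Lipschitz epigraph, with uniform convergence of the graphs. Hence $\nabla^{m-1}u(x_\varepsilon+\varepsilon z)$ converges in $L^1(B_2(0))$ to a field $U$ which is constant on each limit piece.

By the density argument used for $T$, only two limit pieces meet at almost every point of $\nu_0^\perp$. Near such a point, only these two pieces are present for small $\varepsilon$. The jump of $U$ across $\nu_0^\perp$ is therefore the almost everywhere limit of $Y$. Over the unit ball of $\mathbb R^{d-1}$, it equals $Ax_0+b_1$ on exactly half of the measure. In particular, *this jump is not constant*.

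It also follows that $\mu_{m-1}(B_{2\varepsilon}(x_\varepsilon))\ge c\varepsilon^{d-1}$. Together with (3.7), this gives a unit tensor $P_*$ such that, along a further subsequence,

$$\varepsilon^{1-d}\int_{B_{2\varepsilon}(x_\varepsilon)}|P_{m-1}-P_*|^2\,d\mu_{m-1}\to0.$$

The volume term in (2.3) is $O(\varepsilon)$ after rescaling. Thus $\mathcal EU$ is a scalar measure times $P_*$, and all jumps of $U$ satisfy $[U]\odot\nu\in\mathbb RP_*$.

Let $\nu_0,\dots,\nu_s$ be the pairwise nonparallel real linear factors of the polynomial $P_*$. Every nonzero jump of $U$ has normal $\pm\nu_t$ for some $t$ and is a multiple of $P_*/\nu_t$. These quotients are linearly independent, since the rational functions $1/(\nu_t\cdot z)$ are. Choose a linear functional $\lambda$ which is $1$ on $P_*/\nu_0$ and $0$ on the other quotients.

The derivative of $\lambda(U)$ is parallel to $\nu_0$, so $\lambda(U)$ depends only on $z\cdot\nu_0$. Hence the jump $[U]=\lambda([U])\,P_*/\nu_0$ across $\nu_0^\perp$ is constant. This contradiction proves that $b$ is constant.

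*Step 2: the curvature equation.* Put $\Phi(x)=\frac12|Ax+b|^2$. We claim that, almost everywhere on $\Sigma$,

$$H_A=-\Lambda_m\frac{\partial_\nu\Phi}{|Y\odot\nu|}\quad\text{where }Y\ne0,\qquad H_A=0\quad\text{where }Y=0.\tag{3.8}$$

The set $\{Y=0\}$ lies in a hyperplane. Second derivatives of a $W^{2,p}$ function vanish almost everywhere on the set where it agrees with an affine function. This proves the second identity.

Near a point of $\Sigma\setminus T$ with $Y\ne0$, write $\Sigma$ as the graph of $f$ with upward normal. Let $F$ and $F'$ be the epigraphs of $f$ and $f+\tau\psi$, where $\psi$ is smooth with small support. The left-hand side of (3.5) is $\beta_m\tau\int H_A\psi\,dx'+o(\tau)$, with remainder independent of $v$.

On this part of the graph, $\mu_{m-1}\ge c\mathcal H$. Therefore (3.1), with $j=m-1$, the set $\Gamma$, and $r=1$, shows that the integral in (3.5) is

$$-\int\!\!\int_0^{\tau\psi}v_{m-1}(x',f+t)\cdot A\,dt\,dx'=-\beta_{m-1}\tau\int A\cdot P_{m-1}\,\psi\,dx'+O\big(|\tau|(\delta(v)+|\tau|)^{1/2}\big).$$

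Let $\delta(v)\to0$, and then let $\tau\to0$ from either side. We obtain $\beta_mH_A+\beta_{m-1}A\cdot P_{m-1}=0$. Since $A\cdot(Y\odot\nu)=Y\cdot A\nu=\partial_\nu\Phi$, this is (3.8).

*Step 3: two variations.* Let $Q=\nabla^2\Phi$, a positive semidefinite matrix with $e\cdot Qe=|Ae|^2$. By (2.1),

$$N(e)^2=e\cdot Le,\qquad L=\frac{|A|^2I+mQ}{m+1},\qquad\zeta=\frac{L\nu}{N(\nu)}.$$

Since $Q$ and $L$ commute, $\nu\cdot Q\zeta\le N(\nu)\operatorname{tr}Q$. By Remark 3.4 we may take $X=\nabla\Phi$ in (2.5), which gives

$$0\le\int_\Sigma H_A\,\partial_\nu\Phi\,d\mathcal H=-\Lambda_m\int_{\Sigma\cap\{Y\ne0\}}\frac{(\partial_\nu\Phi)^2}{|Y\odot\nu|}\,d\mathcal H.$$

Hence $H_A=0$ almost everywhere on $\Sigma$, by (3.8). Now take $X(x)=x$ in (2.5). The result is $(d-1)\int_\Sigma N(\nu)\,d\mathcal H=0$, which is impossible. ∎

*Remark 3.6.* Proposition 3.5 fails if the interface may reach $\partial\Omega$. Take $k=3$ and $u=(x_1-\frac12)_+^2$ on the unit cube. Test fields of the form $\psi(x_1)\varphi(x_2,\dots,x_d)\,e_1^{\otimes3}$ show that $\mathrm{TGV}^3_\alpha(u)=2\alpha_0=S_\alpha(u)$ when $\alpha_0$ is small compared with $\alpha_1$ and $\alpha_2$.

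## 4. Piecewise affine functions

In this section $m=1$ and $a=[\nabla u]$.

### 4.1. Regularity of the interface

We first remove the exceptional set of Proposition 3.3.

**Proposition 4.1.** *Suppose that $d\le7$ or that adjacent pieces have different gradients. If $\delta_\alpha=0$ for some $\alpha$, then $\Gamma_1$ is regular.*

*Proof.* Let $\Sigma$ be a component of $\Gamma_1\setminus Z$, and let $\sigma$ be the restriction of $\nu\mathcal H$ to $\Sigma$. Away from $Z$, this measure is locally the derivative of a characteristic function. By Remark 3.4, it is curl-free on all of $\mathbb R^d$, so $\sigma=Dg$ for some $g\in BV_{\rm loc}(\mathbb R^d)$.

The function $g$ is locally constant off $\overline\Sigma$, and its one-sided values $g^-$ and $g^-+1$ are constant along $\Sigma$. The set $F=\{g>g^-+\frac12\}$ satisfies $D\chi_F=\sigma$ off $Z$, and hence everywhere, again by Remark 3.4. By (3.5), $F$ is almost minimal in $\mathbb R^d$.

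Either $F$ or its complement is bounded. Comparison with $\emptyset$ or $\mathbb R^d$, together with the isoperimetric inequality, bounds $\mathcal H(\Sigma)$ from below by a positive constant independent of $\Sigma$. Thus there are finitely many components, and $\Gamma_1$ is the union of their closures.

If $d\le7$, each $\overline\Sigma=\operatorname{supp}|D\chi_F|$ is a $\mathcal C^1$ hypersurface by (K2). If adjacent pieces have different gradients, then $\Gamma_1=\Gamma$. A single piece then lies on each side of $\Sigma$, so $\Sigma$ is a component of $\partial\Omega_i\setminus Z$ for some $i\ge1$. A compact $\mathcal H^{d-2}$-null set does not disconnect a connected Lipschitz hypersurface. Hence $\overline\Sigma$ is a component of $\partial\Omega_i$. In both cases, (K3) shows that $\overline\Sigma$ is a compact hypersurface of class $W^{2,p}$ for all $p<\infty$, with bounded $H_a$.

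It remains to prove that these hypersurfaces are disjoint. Suppose that at least two contain $x$. Their pairwise intersections lie in $Z$. They must be tangent at $x$, since a transversal intersection has positive $\mathcal H^{d-2}$ measure. Near $x$, the set $\Gamma_1$ is thus a union of $\mathcal C^1$ graphs $f_1,\dots,f_s$, with $s\ge2$, over their common tangent plane.

Consider any piece whose closure contains $x$. It meets arbitrarily small neighborhoods of $x$ in a connected set which avoids $\Gamma_1$ and contains a cone with vertex $x$. This set must lie above $\max f_t$ or below $\min f_t$. Consequently, near $x$ no piece meets the open region between $\min f_t$ and $\max f_t$, and this region is empty. The graphs therefore coincide near $x$, contrary to $\mathcal H^{d-2}(Z)=0$. ∎

### 4.2. Construction of a dual field

Let $V$ be a continuous, compactly supported $\mathrm{Sym}^2(\mathbb R^d)$-valued field on $\Omega$ with $|V|\le1$ and $|\operatorname{div}V|\le\Lambda_*$. If $k\ge3$, assume also that $V$ is orthogonal to $\mathcal P$ in $L^2(\Omega)$. Then

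$$\mathrm{TGV}^k_\alpha(u)\ge\beta_0\int|G_0|\,d\mathcal H+\beta_1\int V\cdot G_1\,d\mathcal H\tag{4.1}$$

whenever $\beta_0\ge\Lambda_*\beta_1$ and $\beta_j\ge C_*\beta_1$ for $j\ge2$.

To see this, we may assume that $V$ is smooth. Mollification preserves the hypotheses because $\mathcal P$ is translation invariant. For fields $w_l$ as in (K1),

$$\begin{aligned}\int V\cdot G_1\,d\mathcal H&=-\int\operatorname{div}V\cdot(\nabla u-w_1)\,dx+\int V\cdot d(\mathcal Ew_1-w_2)+\int V\cdot w_2\,dx\\&\le\Lambda_*\|\nabla u-w_1\|_1+\|\mathcal Ew_1-w_2\|_{\mathcal M}+C_*\sum_{l=3}^k\|\mathcal Ew_{l-1}-w_l\|_{\mathcal M}.\end{aligned}$$

Since $\|Du-w_1\|_{\mathcal M}=\int|G_0|\,d\mathcal H+\|\nabla u-w_1\|_1$, inequality (4.1) follows from (K1).

**Proposition 4.2.** *If $\Gamma_1$ is regular, there is a field $V$ as above with $V=P_1$ on $\Gamma_1$. Consequently, statement 2 of Theorem 2.3 holds.*

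*Proof.* We first construct $V$ near a point $x_0\in\Gamma_1$, disregarding the conditions on support and orthogonality. In coordinates to be chosen, let $\Gamma_1$ be the graph of $f$ with upward normal $n=(-\nabla f,1)$. Write

$$P(x')=a\odot\frac{n}{N(n)},\qquad \zeta=\nabla N(n)=Pa,\qquad\operatorname{div}\zeta=H_a.$$

Both $n$ and $P$ belong to $W^{1,p}$ for all $p<\infty$, and hence to $\mathcal C^{0,1/2}$.

*Case 1: $a\cdot\nu(x_0)\ne0$.* Choose $e_d$ parallel to $a$ and set $V(x)=P(x')$. The field $\xi=n/N(n)$ is constant in the direction $a$, so

$$\operatorname{div}V=\tfrac12\big(a\operatorname{div}\xi+(a\cdot\nabla)\xi\big)=\tfrac12a\operatorname{div}\xi.$$

This is parallel to $a$, and $a\cdot\operatorname{div}V=\operatorname{div}\zeta=H_a$. Hence $\operatorname{div}V$ is bounded.

*Case 2: $a\cdot\nu(x_0)=0$.* Choose $e_d=\nu(x_0)$ and put $t=x_d-f(x')$. With a nonnegative mollifier $\rho$ on $\mathbb R^{d-1}$ and $\rho_t=|t|^{1-d}\rho(\cdot/|t|)$, define

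$$V^0(x)=(P*\rho_t)(x').$$

This field extends continuously by $P$ to $t=0$, satisfies $|V^0|\le1$, and has the form $a\odot\xi$. It is $\mathcal C^1$ off $\Gamma_1$, with $|\nabla V^0|\le C|t|^{-1/2}$. In particular, it belongs to $W^{1,1}$ near $x_0$. The chain rule gives

$$a\cdot\operatorname{div}V^0=H_a*\rho_t+\int\big(n(x')\cdot\zeta(y')-N(n(x'))\big)\,\partial_t\rho_t(x'-y')\,dy',$$

where we used $\int\partial_t\rho_t=0$. By the homogeneity of $N$, the bracket is a second-order Taylor remainder of $N$. It is thus bounded by $C|n(x')-n(y')|^2\le C|t|$. As $\int|\partial_t\rho_t|\le C/|t|$, the function $a\cdot\operatorname{div}V^0$ is bounded.

Since $e_d\in a^\perp$, there is a basis $\tau_1,\dots,\tau_{d-1}$ of $a^\perp$ consisting of vectors transversal to $\Gamma_1$ near $x_0$. Decompose

$$\operatorname{div}V^0=g_0a+\sum_ig_i\tau_i .$$

Here $g_0$ is bounded, and the other $g_i$ are continuous off $\Gamma_1$ with $|g_i|\le C|t|^{-1/2}$. For $y\in\Gamma_1$, define

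$$z_i(y+s\tau_i)=\int_0^sg_i(y+s'\tau_i)\,ds',\qquad V^1=\sum_iz_i\,\tau_i\otimes\tau_i.$$

Then $V^1$ is continuous, $|V^1|\le C|t|^{1/2}$, and $\operatorname{div}V^1=\sum_ig_i\tau_i$ in the sense of distributions. Moreover, $V^1\cdot V^0=0$ because $\tau_i\perp a$. Thus

$$|V^0-V^1|^2\le1+C|t|,\qquad\operatorname{div}(V^0-V^1)=g_0a.$$

The field $V=(V^0-V^1)/(1+C|t|)$ has the required local properties.

A partition of unity now gives a global field. The bound $|V|\le1$, the boundedness of the divergence, and the values on $\Gamma_1$ are all preserved. The support can be taken in an arbitrarily thin neighborhood of $\Gamma_1$, so $\|V\|_1$ can be made arbitrarily small.

If $k\ge3$, fix a closed ball in $\Omega\setminus\Gamma_1$, a basis $(\pi_i)$ of $\mathcal P$, and smooth fields $\theta_i$ supported in that ball with $\int\theta_i\cdot\pi_l\,dx=\delta_{il}$. Replace $V$ by $V-\sum_i\theta_i\int V\cdot\pi_i\,dx$. For a sufficiently thin neighborhood, the correction has disjoint support and norm at most $1$. The new field is orthogonal to $\mathcal P$.

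Finally, $G_j=0$ for $j\ge2$, so the right-hand side of (4.1) equals $S_\alpha(u)$. ∎

### 4.3. Polyhedral partitions

For polyhedral pieces, Lemma 3.2 also gives the size of the gap.

**Proposition 4.3.** *Let $k=2$ and $m=1$, and let $\Omega_1,\dots,\Omega_n$ be polyhedral. There are $c,C,\Lambda_*>0$ such that, for $\alpha_1\ge\Lambda_*\alpha_0$,*

$$S_\alpha(u)-C\frac{\alpha_0^2}{\alpha_1}\le\mathrm{TGV}^2_\alpha(u)\le S_\alpha(u)-c\frac{\alpha_0^2}{\alpha_1}.$$

*Proof.* Put $\Lambda=\alpha_1/\alpha_0\ge1$. Triangulate $\Gamma$ compatibly with the pieces, and let $Z$ be the union of the $(d-2)$-dimensional faces. For $r\le1$ we have $\mathcal H(Z_{6r})\le Cr$. There is also $\theta_0\in\,]0,\frac12]$ such that $B_{\theta_0r}(y)$ meets only one facet whenever $y\in\Gamma\setminus Z_r$. Lemma 3.2 therefore applies for $\varepsilon\le\theta_0r$.

The set $\Gamma_1$ contains the boundary of the nonempty bounded polyhedral set $\{\nabla u\ne0\}$. It thus contains two nonparallel facets with a common $(d-2)$-dimensional face. These contribute at least $c\varepsilon$ to the left-hand side of (3.4), so

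$$c\varepsilon\le\frac{\delta_\alpha}{\alpha_0}+C\varepsilon\big(\Lambda r+(\varepsilon/r)^{1/2}\big).$$

Take $r=\theta/\Lambda$ and $\varepsilon=\theta r$ with a small fixed $\theta$. The last term is absorbed, and $\delta_\alpha\ge c\alpha_0/\Lambda$.

For the opposite bound, let $r=3/(\theta_0\Lambda)$ with $\Lambda$ large. On each facet $E\subset\Gamma_1$, the tensor $P_1$ has a constant value $P_E$. Set

$$V(x)=\sum_EP_E\,\big(1-\Lambda\operatorname{dist}(x,E\setminus Z_r)\big)_+ .$$

The summands have disjoint compact supports in $\Omega$, and each support meets only its own facet. Hence $|V|\le1$, $|\operatorname{div}V|\le\Lambda$, and

$$\int V\cdot G_1\,d\mathcal H\ge\int|G_1|\,d\mathcal H-C/\Lambda.$$

Inequality (4.1), with $\Lambda$ as the divergence bound, gives $\delta_\alpha\le C\alpha_0/\Lambda$. ∎

*Example 4.4.* Let $\Omega'\subset\subset\Omega$ be a Lipschitz domain with $\Omega\setminus\overline{\Omega'}$ connected, and let $u=q\chi_{\Omega'}$. Suppose that $q$ is affine with gradient $a\ne0$. In every dimension $d\ge2$, the identity

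$$\mathrm{TGV}^2_\alpha(u)=\int_{\partial\Omega'}\Big(\alpha_1|q|+\alpha_0\sqrt{\tfrac12\big(|a|^2+(a\cdot\nu)^2\big)}\Big)\,d\mathcal H^{d-1}$$

holds for some $\alpha$ if and only if $\partial\Omega'$ is regular. In that case it holds for all sufficiently small $\alpha_0/\alpha_1$. This is the counterpart of [BKP, Proposition 3.11] for affine functions, together with its converse. If $2\le\deg q<k$, then (1.3) is strict for every $\alpha$, even when $\Omega'$ is a ball.

## 5. Conclusions

For Lipschitz partitions whose interfaces stay inside the domain, Theorem 2.3 and the known case $m=0$ decide, for every order $k\geq2$ and in dimensions $2\le d\le7$, whether the jump estimate is attained for some weight. They do so in all higher dimensions as well, except when $m=1$ and two adjacent pieces have the same gradient. In that case we have proved sufficiency of regularity, but only the partial necessary condition of Proposition 3.3. Interfaces which meet $\partial\Omega$ behave differently, as Remark 3.6 shows, and are not classified here.

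## Appendix A. An inequality for symmetric tensors

For nonzero $A,A'\in\mathrm{Sym}^m(\mathbb R^d)$, with $m\ge1$, and unit vectors $\nu,\nu'$, put

$$P=\frac{A\odot\nu}{|A\odot\nu|},\qquad P'=\frac{A'\odot\nu'}{|A'\odot\nu'|},\qquad J=(A\odot\nu')\cdot(A'\odot\nu)-(A\odot\nu)\cdot(A'\odot\nu').$$

**Lemma A.1.** *For each finite set of nonzero tensors, there are $C_1,C_2>0$ such that*

$$|\nu\wedge\nu'|^2\le C_1|P-P'|^2-C_2J$$

*for all $A,A'$ in this set and all unit vectors $\nu,\nu'$.*

*Proof.* If $A$ and $A'$ are parallel, then $J=0$. By (2.1), the map $\nu\mapsto A\odot\nu/|A\odot\nu|$ is bi-Lipschitz from the unit sphere onto its image. Hence $|P-P'|\ge c\min|\nu\pm\nu'|\ge c|\nu\wedge\nu'|$.

Suppose now that $A$ and $A'$ are not parallel. We claim that $P=P'$ implies $J<0$. Identify tensors with polynomials, and put $\ell=\nu\cdot z$ and $\ell'=\nu'\cdot z$. If $P=P'$, then $A\ell=\lambda A'\ell'$ for some $\lambda>0$. The forms $\ell,\ell'$ cannot be parallel, so $A=\lambda\ell'p$ and $A'=\ell p$ for a polynomial $p\ne0$.

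Let $\gamma$ be the measure on $\mathbb C^d$ with density $\pi^{-d}e^{-|z|^2}$. The monomials $z^\beta$ are orthogonal in $L^2(\gamma)$ with squared norms $\beta!$. Consequently,

$$(m+1)!\ \xi\cdot\eta=\int\xi\,\overline\eta\,d\gamma\qquad\big(\xi,\eta\in\mathrm{Sym}^{m+1}(\mathbb R^d)\big).$$

With $\kappa=\ell'\overline\ell$, and since $J$ is real, we obtain

$$(m+1)!\,J=\lambda\int|p|^2\big(\operatorname{Re}\kappa^2-|\kappa|^2\big)\,d\gamma=-2\lambda\int|p|^2(\operatorname{Im}\kappa)^2\,d\gamma<0.$$

This proves the claim.

By compactness, $J\le-c$ on a neighborhood of the set $\{(\nu,\nu'):P=P'\}$, and $|P-P'|\ge c$ outside this neighborhood. The constant $c$ can be chosen uniformly for the finitely many nonparallel pairs. Take $C_2=1/c$, and then take $C_1$ sufficiently large. ∎
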